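\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\hearts}{\heartsuit}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\dep}{\mathsf{dp}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\EXP}{\textsc{Exptime}}
\newcommand{\NEXP}{\textsc{Nexptime}}

\title{Tableau Games for the Coalgebraic $\mu$-Calculus\\ with Converse and Global Counting}
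\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coalgebraic $\mu$-calculus is a common generalisation of relational, graded, probabilistic and coalitional fixpoint logics. Its satisfiability problem is known to be in \EXP{} if one-step satisfiability can be decided in exponential time. Under the same hypothesis, we extend this bound to the two-way calculus, in which transition structures that have supports may be declared converse to each other. We then add quantifiers that count the states of the whole model and may occur inside fixpoints. If the structures that have a converse are convex, satisfiability and finite satisfiability are in \EXP{} for unary thresholds and the quantifier ``infinitely many'', and in \NEXP{} for arbitrary monotone linear cardinality constraints written in binary. Kripke frames, game frames and Markov chains with linear inequalities are convex, and the condition is void in the absence of converse. Both bounds are attained, and without convexity satisfiability with counting can be undecidable.
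\end{abstract}

\section{Introduction}

Fixpoint operators can be added to any monotone modal logic, and coalgebraic semantics makes it possible to study the resulting logics together. C\^irstea, Kupke and Pattinson \cite{CKP} proved that satisfiability of guarded formulas is in \EXP{} whenever the modalities have a complete, contraction closed and exponentially tractable set of tableau rules. Hausmann and Schr\"oder \cite{HS} dispensed with both guardedness and the rules. They assume only that the \emph{one-step satisfiability problem}, which concerns a single layer of modalities, can be solved in exponential time.

In these theorems, a formula speaks only about the future of a state. It cannot refer to predecessors, or say that most states have some property, or that only finitely many do. Such features undermine the model constructions on which the theorems rest. Converse modalities destroy the finite model property, and counting destroys invariance under unravelling. A bound written in binary can moreover single out exponentially many states, none of which may be duplicated. Some combinations are undecidable, for instance converse with functional relations and the ability to count to one \cite{BP}.

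We show that the generic complexity theorem extends to both features. Our models carry several coalgebra structures, and two structures with supports may be \emph{paired}, meaning that their successor relations are mutually converse. Our formulas may be unguarded and may contain monotone linear constraints on the cardinalities of truth sets, also in the scope of fixpoints. Assuming the one-step condition of \cite{HS}, we prove the following (Theorem~\ref{thm:main}).
\begin{enumerate}
\item Satisfiability for the two-way calculus with the global modality is in \EXP.
\item If the paired structures are \emph{convex}, then satisfiability and finite satisfiability are in \EXP{} after adding the quantifiers ``at least $k$ states'' ($k$ in unary), ``infinitely many states'', and their duals.
\item Under the same condition, both problems are in \NEXP{} for all our cardinality constraints, with numbers in binary.
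\end{enumerate}
Convexity says that countably many successor structures can be combined into one that keeps all their successors and all modal properties they share. It is not required of unpaired structures, so (2) and (3) apply to every logic covered by \cite{HS}. To our knowledge, (1) is new for the two-way probabilistic, coalitional and Presburger $\mu$-calculi, and the bound in (3) is new even for the ordinary modal $\mu$-calculus.

The proof works with ordinal ranks that certify the truth of a formula. In the convex case, states with the same ranks can be merged, so the number of states is controlled by the number of different ranks. We write every ordinal as three digits. The first is small and is stored explicitly, the second has some unknown finite bound, and the third is unrestricted. States that must be few use only the first digit, and states that must be finite in number use only the first two. In the tableau game, the players see just the relative order of the second and third digits, and a word automaton checks that values for them exist. This single mechanism handles backward modalities, finiteness and exponentially many distinguished states.

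\medskip\noindent\textbf{Related Work.}
The design of a tableau game monitored by a parity automaton follows \cite{CKP}, and we solve the game by the fixpoint computation of \cite{HS}. Nominals and global assumptions in coalgebraic logics without fixpoints are treated in \cite{KPS}. Over Kripke frames, \EXP{} bounds are known for the $\mu$-calculus with converse \cite{Var}, with converse and nominals \cite{SV}, and with graded modalities and one of these two features \cite{BLMV}. Guessing information about distinguished states and identifying their copies in a tree is an idea of \cite{SV}. Our ranks are the signatures of Streett and Emerson \cite{SE}. Boja\'nczyk \cite{Boj} used bounded signatures to decide finite satisfiability of the two-way $\mu$-calculus. Recording only the order of neighbouring values and excluding infinite monotone threads is a technique from temporal logics with constraints \cite{DD,DQ}, and Proposition~\ref{prop:realise} adapts these two lines of work.

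Without fixpoints, global cardinality constraints lead to \NEXP-completeness in description logics \cite{Tob,BE,BBR}, from which we take the use of integer programs over types; see \cite{BLPT} for two-variable logics. With fixpoints, the closest result is due to Herrmann, Peth and Rudolph \cite{HPR}. Using an extension of monadic second-order logic, they show decidability of the fully enriched $\mu$-calculus with global Presburger constraints on closed formulas, over a restricted class of ``tame'' Kripke models. Their logic combines features that violate convexity, so neither result contains the other.

\section{The Coalgebraic $\mu$-Calculus with Converse and Counting}

A \emph{component} consists of a functor $T$ on sets, a set $\Lambda$ of modal operators closed under duals, and for every $k$-ary $\hearts\in\Lambda$ a family of monotone maps $\sem{\hearts}:\Pow(X)^k\to\Pow(TX)$. These are natural: for $f:X\to Y$ and $t\in TX$,
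\[
Tf(t)\in\sem{\hearts}(U_1,\dots,U_k)\iff t\in\sem{\hearts}(f^{-1}U_1,\dots,f^{-1}U_k).
\]
Operators are coded as strings, whose lengths count towards the size of formulas.

\begin{defi}\label{def:component}
Let $(T,\Lambda)$ be a component.
\begin{enumerate}
\item A \emph{one-step problem} consists of a finite set $\Gamma$ of expressions $\hearts(p_1,\dots,p_k)$ in which no variable occurs twice, and a set $\Theta$ of sets of variables of $\Gamma$. It asks for some $t\in T\Theta$ that lies in $\sem{\hearts}(\hat p_1,\dots,\hat p_k)$ for every member of $\Gamma$, where $\hat p=\{u\in\Theta\mid p\in u\}$. The component is \emph{tractable} if the existence of $t$ is decidable in time $2^{\poly(\mathrm{size}(\Gamma))}$.
\item The component \emph{has supports} if it comes with maps $\supp:TX\to\Pow(X)$ such that $\supp(Tf(t))=f[\supp(t)]$, every $t$ lies in the image of $T(\supp(t))\to TX$, and some $\Diamond\in\Lambda$ has $\sem{\Diamond}(U)=\{t\mid\supp(t)\cap U\neq\emptyset\}$.
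\item A component with supports is \emph{convex} if for every nonempty countable $S\subseteq TX$ there is $t\in TX$ such that $\supp(t)=\bigcup_{w\in S}\supp(w)$, and $t$ lies in every set $\sem{\hearts}(U_1,\dots,U_k)$ that contains $S$. We call $t$ a \emph{mixture} of $S$.
\end{enumerate}
\end{defi}

Tractability is the hypothesis of \cite{HS}, where it is shown to follow from the assumptions on rule sets in \cite{CKP}.

\begin{defi}
A \emph{signature} is a finite family $(T_r,\Lambda_r)_{r\in R}$ of components with disjoint sets of operators, in which some indices are grouped into disjoint pairs $\{r,r^-\}$, with $r^{--}=r$. Paired components must have supports. The signature is \emph{tractable} if all components are, and \emph{convex} if all paired components are. A \emph{frame} is a nonempty set $X$ with maps $\gamma_r:X\to T_rX$ such that for paired $r$,
\begin{equation}\label{eq:converse}
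y\in\supp(\gamma_r(x))\iff x\in\supp(\gamma_{r^-}(y)).
\end{equation}
A \emph{model} is a frame with a valuation $h$ of the propositional variables.
\end{defi}

A $k$-ary \emph{quantifier} $Q$ is a condition on sets $U_1,\dots,U_k\subseteq X$ of the form
\[
a_0+\sum_{i=1}^k a_i\,|U_i|\ \rhd\ b_0+\sum_{i=1}^k b_i\,|X\setminus U_i|,
\]
where ${\rhd}\in\{\geq,>\}$, $a_0,b_0\in\Nat\cup\{\infty\}$, and the other coefficients lie in $\Nat$. Every infinite set has cardinality $\infty$, and $0\cdot\infty=0$. Quantifiers are monotone and closed under duals. Formulas are given by
\[
B::=\top\mid\bot\mid p\mid\bar p\mid B\land B\mid B\lor B\mid\hearts(B,\dots,B)\mid Q(B,\dots,B)\mid\mu p.B\mid\nu p.B,
\]
where bound variables are not negated. Guardedness is not required. For $\hearts\in\Lambda_r$, the formula $\hearts(B_1,\dots,B_k)$ holds at $x$ if $\gamma_r(x)\in\sem{\hearts}(\sem{B_1},\dots,\sem{B_k})$. The formula $Q(B_1,\dots,B_k)$ holds everywhere if $\sem{B_1},\dots,\sem{B_k}$ satisfy $Q$, and nowhere otherwise. The remaining clauses are the usual ones. Negation is definable, so outside fixpoints every linear inequality between cardinalities of truth sets can be expressed.

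The \emph{thresholds} are the unary quantifiers
\[
\Ex_k:\ |U|\geq k\qquad\text{and}\qquad\All_k:\ k>|X\setminus U|\qquad(1\leq k\leq\infty).
\]
Thus $\Ex_1$ and $\All_1$ are the global modalities, and $\Ex_1p\land\All_2\bar p$ makes $p$ a nominal. A formula $B$ has a finite model iff $B\land\All_\infty\bot$ is satisfiable. Numbers in quantifiers are written in binary unless stated otherwise.

\begin{exa}\label{ex:components}
\begin{enumerate}
\item The powerset functor with $\Box$ and $\Diamond$ gives Kripke frames. It is tractable, each set is its own support, and unions are mixtures. Pairing this component with another one adds the usual past modalities to the latter.
\item Let $TX$ consist of the real probability distributions on $X$ with countable support. Take the operators $\sum_i a_i\,t(U_i)\rhd b$ with rational $a_i\geq0$ and $b$. One-step problems are linear programs of exponential size. Any combination $\sum_{w\in S}\varepsilon_ww$ with $\varepsilon_w>0$ and $\sum_w\varepsilon_w=1$ is a mixture of $S$. So this component is tractable and convex.
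\item For coalition logic over a fixed nonempty finite set of agents, an element of $TX$ is a strategic game with outcomes in $X$. (The functor is class-valued, as in \cite{CKP}.) The operator $[C]$ says that coalition $C$ can force the outcome into a set. This component is tractable \cite{CKP,HS}. The support of a game is its set of outcomes, and $\Diamond$ is the operator of the grand coalition. To mix $S$, let every agent choose a strategy in each game of $S$, and let the first agent also choose the game that is played. A coalition that can force $U$ in all games of $S$ can do so in the new game. A coalition that can force $U$ in none of them cannot, since the other agents can respond in whichever game is chosen. So the component is convex.
\item Multigraphs, with $TX=(\Nat\cup\{\infty\})^X$, interpret graded modalities and monotone linear or polynomial inequalities. These components, and the probabilistic component with monotone polynomial inequalities, are tractable \cite{HS} and have supports. Multigraphs are not convex, because ``at most one successor'' does not survive mixing.
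\end{enumerate}
For an example of counting inside a fixpoint, let $\mathsf{Maj}$ be the quantifier $|U|>|X\setminus U|$. Then $\mu p.(\mathit{source}\lor\Diamond p\lor(\mathit{conformist}\land\mathsf{Maj}\,p))$ describes an opinion that spreads between neighbours and is adopted by all conformists once it has a majority.
\end{exa}

From now on we fix a signature and a formula $A$ in which no variable is bound twice, or is both free and bound. We write $n$ for the length of $A$ plus $|R|$.

\section{Rankings}

We first express the truth of $A$ by conditions that do not mention fixpoints. This is the method of \cite{SE}; we include the proof because our language is larger.

Let $\Sub$ be the set of \emph{occurrences} of subformulas in $A$, and let $d(B)$ be the number of binders strictly above $B$. A bound variable $p$ has a binder $\eta p.B_p$ and a \emph{level} $l(p)=d(B_p)$. Fix $m$ with $1\leq m\leq n$ that bounds all levels. Tuples are ordered lexicographically, and $\leq_j$ and $<_j$ compare their first $j$ entries. An inequality between values of a partial function includes the assertion that they are defined.

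\begin{defi}
A \emph{ranking} of a model is a partial function $\sigma:\Sub\times X\rightharpoonup O^m$, for a well-ordered set $O$, such that the following hold whenever $\sigma(B,x)$ is defined.
\begin{enumerate}
\item[(R1)] $B$ is not $\bot$, and if $B$ is a literal over a free variable of $A$, it holds at $x$.
\item[(R2)] If $B=B_1\land B_2$ (resp.\ $B_1\lor B_2$), then $\sigma(B_i,x)\leq\sigma(B,x)$ for both (resp.\ some) $i$.
\item[(R3)] If $B=\eta p.B_p$, then $\sigma(B_p,x)\leq_{l(p)-1}\sigma(B,x)$.
\item[(R4)] If $B$ is a bound variable $p$, then $\sigma(B_p,x)\leq_{l(p)}\sigma(B,x)$, with $<_{l(p)}$ if $p$ is bound by $\mu$.
\item[(R5)] If $B=\hearts(B_1,\dots,B_k)$ with $\hearts\in\Lambda_r$, then $\gamma_r(x)\in\sem{\hearts}(U_1,\dots,U_k)$, where $U_i=\{y\mid\sigma(B_i,y)\leq\sigma(B,x)\}$.
\item[(R6)] If $B=Q(B_1,\dots,B_k)$, then the sets $U_i$, defined in the same way, satisfy $Q$, and $\sigma(B,y)=\sigma(B,x)$ for all $y$.
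\end{enumerate}
The \emph{profile} of $x$ is the set of arguments $B_i$ of quantifier formulas $B$ with $\sigma(B_i,x)\leq\sigma(B,x)$.
\end{defi}

\begin{lem}\label{lem:ranking}
If $\sigma$ is a ranking and $\sigma(A,x)$ is defined, then $x\models A$. Every model has a ranking with ordinal entries in which $\sigma(A,x)$ is defined for all $x\models A$.
\end{lem}

\begin{proof}
Let $\sigma$ be a ranking. For $\alpha\in O^m$, let $h_\alpha$ agree with $h$ on the free variables of $A$. For bound $p$, put $h_\alpha(p)=\{y\mid\sigma(B_p,y)\leq_{l(p)}\alpha\}$, using $<_{l(p)}$ for $\mu$-variables. Write $\sem{B}_\alpha$ for the truth set under $h_\alpha$. Bound variables that occur freely in $B$ have level at most $d(B)$, so $\beta\leq_{d(B)}\alpha$ implies $\sem{B}_\beta\subseteq\sem{B}_\alpha$.

We show by induction on $B$ that $x\in\sem{B}_\alpha$ for $\alpha=\sigma(B,x)$. Except for binders, this follows directly from the ranking conditions and monotonicity. Let $B=\eta p.B_p$, let $f(U)$ be the truth set of $B_p$ under $h_\alpha[p:=U]$, and put $Y=\{y\mid\sigma(B_p,y)\leq_{d(B)}\alpha\}$. By (R3), $x\in Y$. For $y\in Y$ and $\beta=\sigma(B_p,y)$, the induction hypothesis gives $y\in\sem{B_p}_\beta\subseteq f(h_\beta(p))$, and we have $h_\beta(p)\subseteq Y$. If $\eta=\nu$, then $Y\subseteq f(Y)$, so $Y$ lies in the greatest fixpoint. If $\eta=\mu$, all $z\in h_\beta(p)$ have $\sigma(B_p,z)<\beta$, and induction on $\beta$ shows that $Y$ lies in the least fixpoint.

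For the second claim, let $O$ be an infinite cardinal greater than the cardinality of $X$. Define $h_\alpha(p)$ afresh, by recursion on the level of $p$. With $f$ as above, it is the greatest fixpoint of $f$ for a $\nu$-variable. For a $\mu$-variable it is the approximant $f^\xi=\bigcup_{\zeta<\xi}f(f^\zeta)$ with $\xi=\alpha_{l(p)}$. Note that $f$ depends only on the first $l(p)-1$ entries of $\alpha$. Let $\sigma(B,x)$ be the least $\alpha$ with $x\in\sem{B}_\alpha$, if there is one. Then (R1), (R2), (R5) and (R6) follow from monotonicity and the fact that a quantifier formula has truth set $\emptyset$ or $X$. For a $\nu$-variable, the binder, the body and the variable have the same truth set under $h_\alpha$, which gives (R3) and (R4). For a $\mu$-variable, an element of the least fixpoint lies in some $f(f^\zeta)$, and an element of $f^\xi$ does so with $\zeta<\xi$. Replacing $\alpha_{l(p)}$ by $\zeta$ gives (R3) and (R4).
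\end{proof}

\section{Quasi-Models}

We now separate the modal conditions of a ranking from the numerical ones. The entries of ranks will be triples of ordinals, ordered lexicographically, whose digits are kept in the \emph{registers}
\[
I=\bigl((\Sub\times\{1,\dots,m\})\cup\{*\}\bigr)\times\{0,1,2\}.
\]
The last coordinate of a register is its \emph{kind}. The registers $(*,\kappa)$ serve to recognise the value $0$.

\begin{defi}
A \emph{record} of height $H\in\Nat$ is a triple $a=(\Delta,s,\val)$. Here $\Delta\subseteq\Sub$ is the set of formulas it \emph{contains}, $s\in\{0,1,2\}$ is its \emph{sort}, and $\val$ assigns ordinals to registers. Registers of kind $0$ have values at most $H$. The registers $(*,\kappa)$ and all registers of kind greater than $s$ have value $0$. For $B\in\Delta$, the registers of $B$ form an $m$-tuple of triples $\sigma_a(B)$.

The \emph{label} $[a]$ consists of $\Delta$, $s$, the values of kind $0$ and, for $\kappa=1,2$, the total preorder that $\val$ induces on the registers of kind $\kappa$. The \emph{link} $[a,b]$ consists of its \emph{source} $[a]$, its \emph{target} $[b]$ and, for $\kappa=1,2$, the total preorder induced on the disjoint union of the registers of kind $\kappa$ of $a$ and $b$. Its \emph{reverse} is $[b,a]$.

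Let $C$ be an argument of a modal or quantifier formula $B$. The link $[a,b]$ \emph{serves} $C$ if $\sigma_b(C)\leq\sigma_a(B)$. The label $[a]$ serves $C$ if $[a,a]$ does.
\end{defi}

Ranks are compared digit by digit, and only digits of equal kind meet. Hence serving depends only on the link or label. Every link can be realised with values of kinds $1$ and $2$ below $2|I|$. So if $H\leq2^{\poly(n)}$, all labels and links can be listed in time $2^{\poly(n)}$. Records and labels considered together always have a common height.

\begin{defi}
A label $[a]$ is \emph{consistent} if it contains neither $\bot$ nor complementary literals, $\sigma_a$ satisfies (R2)--(R4), and all digits of kinds $1$ and $2$ in the ranks of its quantifier formulas are $0$. Its quantifier formulas together with their ranks form its \emph{header}. A set $L$ of labels is \emph{coherent} if it is nonempty and its members are consistent and have the same header.

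For coherent $L$, a map $c:L\to\Nat\cup\{\infty\}$ is a \emph{solution} if every $Q(B_1,\dots,B_k)$ in the header is satisfied when $|U_i|$ is read as the sum of $c$ over the labels that serve $B_i$, and $|X\setminus U_i|$ as the sum over the other labels.

A coherent set $L$ is \emph{feasible} if there are $c,e:L\to\Nat$, with $c\geq1$ everywhere and $e\geq1$ on sort $1$, such that for every $K\in\Nat$ the following is a solution:
\[
c_K(\ell)=\begin{cases}c(\ell)+Ke(\ell)&\text{if $\ell$ has sort $0$ or $1$,}\\ \infty&\text{if $\ell$ has sort $2$.}\end{cases}
\]
\end{defi}

Feasibility leaves room for one state per label of sort $0$, any finite number per label of sort $1$, and infinitely many per label of sort $2$.

For the modal conditions, let $\ell$ be a label and $D$ a set whose elements carry links with source $\ell$. An element $t\in T_rD$ \emph{fits} $\ell$ if $t\in\sem{\hearts}(U_1,\dots,U_k)$ for every $\hearts(B_1,\dots,B_k)$ in $\ell$ with $\hearts\in\Lambda_r$, where $U_i$ consists of the elements whose link serves $B_i$. By naturality,
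\begin{equation}\label{eq:fit}
\text{if $f:D\to D'$ preserves links, then $t$ fits $\ell$ iff $T_rf(t)$ fits $\ell$.}
\end{equation}

\begin{defi}
A \emph{quasi-model} is a frame with a record $a_x$ at every state $x$, such that the set of labels is coherent, the values of kind $1$ have a common finite bound, and each $\gamma_r(x)$ fits $[a_x]$ when every state $y$ carries the link $[a_x,a_y]$.
\end{defi}

\begin{lem}\label{lem:digits}
Let $\sigma$ be a ranking with ordinal entries such that some $\sigma(A,x)$ is defined. Let $s:X\to\{0,1,2\}$ take the value $0$ at most $N$ times and the value $1$ finitely often. Then the frame carries a quasi-model of height $2(N+1)n^2$ in which $x$ has sort $s(x)$ and the quantifier arguments served by $[a_x]$ form the profile of $x$. Some label contains $A$, and the numbers of states with each label form a solution.
\end{lem}

\begin{proof}
For $\kappa=0,1$, let $C_\kappa$ be the finite set of ordinals that occur in ranks of quantifier formulas or in ranks at states $x$ with $s(x)\leq\kappa$. Then $|C_0|\leq(N+1)n^2$. Put $g_\kappa(\xi)=|\{\zeta\in C_\kappa\mid\zeta<\xi\}|+|\{\zeta\in C_\kappa\mid\zeta\leq\xi\}|$ and
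\[
\iota(\xi)=\begin{cases}(g_0(\xi),0,0)&\text{if }\xi\in C_0,\\ (g_0(\xi),g_1(\xi),0)&\text{if }\xi\in C_1\setminus C_0,\\ (g_0(\xi),g_1(\xi),\xi)&\text{otherwise.}\end{cases}
\]
The map $g_\kappa$ is monotone, and takes the same value at two different ordinals only if neither lies in $C_\kappa$. Hence $\iota$ is strictly increasing. Applying it to all entries gives a ranking with the same profiles. Let $a_x$ have sort $s(x)$ and contain the formulas ranked at $x$, with these new ranks and with $0$ in unused registers. Values of kind $\kappa\leq1$ are at most $2|C_\kappa|$, and the digits required to vanish do so by the choice of $C_0$ and $C_1$. The remaining assertions restate (R1)--(R6).
\end{proof}

Next we choose the sorts so that the labels form a feasible set. We use a theorem of Pottier \cite{Pot}. If an integer matrix $M$ has at most $j$ rows, and the absolute values in each row sum to at most $b$, then every solution of $My=0$ in natural numbers is a sum of such solutions of $1$-norm at most $(1+b)^j$.

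\begin{prop}\label{prop:feasible}
If $A$ is satisfiable, there is a quasi-model of height $2^{O(n^2)}$ whose set $L$ of labels is feasible and has a member containing $A$. The witnesses $c,e$ can be bounded by $2^{\poly(n)}$. If $A$ has a finite model, we may in addition assume that no label has sort $2$.
\end{prop}

\begin{proof}
Take a model of $A$ with a ranking from Lemma~\ref{lem:ranking}. Let $u(\tau)$ be the number of states of profile $\tau$, and let $F=\{\tau\mid0<u(\tau)<\infty\}$, so that $|F|\leq2^n$. Condition (R6) consists of at most $n$ inequalities in the numbers $u(\tau)$. Regard the values on $F$ as unknowns in $\Nat$ and keep the others fixed. An inequality with an infinite side stays true whatever the unknowns are. In each remaining inequality, remove strictness by adding $1$, introduce a slack variable, and multiply the constant term by a common new unknown $z$. This gives a homogeneous system with at most $n$ rows and absolute row sums $2^{O(n)}$.

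Our model provides a solution with $z=1$. It is a sum of solutions of norm at most $N=2^{O(n^2)}$, exactly one of which has $z=1$. Let $u_0$ be the restriction of that summand to $F$. Among the other summands choose at most $|F|$ whose sum, restricted to $F$, is positive wherever any of the other summands is. Call this restricted sum $u_1$. Then $u_0+Ku_1$ satisfies the inequalities for every $K$, and $u_0(\tau)=u(\tau)$ whenever $u_1(\tau)=0$.

Give a state of profile $\tau$ sort $2$ if $u(\tau)=\infty$, sort $1$ if $\tau\in F$ and $u_1(\tau)>0$, and sort $0$ otherwise. At most $N$ states have sort $0$, so Lemma~\ref{lem:digits} applies. Every label in the resulting set $L$ determines a profile. On sort $0$, let $c(\ell)$ be the number of states labelled $\ell$, and let $e(\ell)=0$. For each profile $\tau$ of sort $1$, divide $u_0(\tau)+|L|u_1(\tau)$ and $|L|u_1(\tau)$ into positive parts $c(\ell)$ and $e(\ell)$, respectively, indexed by the labels of profile $\tau$. On sort $2$, put $c=1$ and $e=0$. The totals of $c_K$ on $F$ are $u_0+(K+1)|L|u_1$, so $c_K$ is a solution.
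\end{proof}

The way back from quasi-models to models is the only place where convexity is used.

\begin{lem}\label{lem:merge}
Consider a countable quasi-model with label set $L$, some member of which contains $A$. Let $c$ be a solution such that $c(\ell)$ is at least the number of different records with label $\ell$ that occur. If the signature is convex, or if $c$ is constantly $\infty$, then $A$ has a model with $\sum_{\ell}c(\ell)$ states.
\end{lem}

\begin{proof}
Let $(Y,\gamma)$ be the disjoint union of countably infinitely many copies of the quasi-model. By \eqref{eq:fit} it is a quasi-model, and each of its records occurs infinitely often. So we can partition the states with label $\ell$ into exactly $c(\ell)$ classes, such that states in one class have the same record. If $c$ is constantly $\infty$, use singletons. Let $\pi:Y\to X$ be the quotient map, and give each class the record of its members.

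For $x\in X$, every member of $S_{r,x}=\{T_r\pi(\gamma_r(y))\mid\pi(y)=x\}$ fits $[a_x]$, by \eqref{eq:fit}. Let $\gamma'_r(x)$ be a member of $S_{r,x}$ if $r$ is unpaired or $S_{r,x}$ is a singleton, and a mixture of $S_{r,x}$ otherwise. In each case it fits $[a_x]$. For paired $r$, we have $x'\in\supp(\gamma'_r(x))$ iff $y'\in\supp(\gamma_r(y))$ for some $y\in x$ and $y'\in x'$. Hence \eqref{eq:converse} passes from $Y$ to $X$.

Make a free variable true at $x$ iff $a_x$ contains it as a positive literal, and put $\sigma(B,x)=\sigma_{a_x}(B)$. Consistency gives (R1)--(R4), and fitting gives (R5). Condition (R6) holds because the header is constant and exactly $c(\ell)$ states have label $\ell$. Lemma~\ref{lem:ranking} completes the proof.
\end{proof}

\section{The Tableau Game}

Fix a coherent set $L$. We describe a game in which $\exists$ builds a tree-shaped quasi-model with labels in $L$, and $\forall$ chooses a branch to inspect.

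A \emph{direction} is a pair $(r,\lambda)$ of an index and a link with source and target in $L$; it carries the link $\lambda$. An \emph{entry} $\epsilon$ is either a label in $L$, used at the root, or a direction. Its label $\ell_\epsilon$ is $\epsilon$ itself or the target of $\epsilon$, respectively. If $r$ is paired and $\epsilon=(r^-,\lambda)$, we put $P_r(\epsilon)=\{\uparrow\}$, where $\uparrow$ stands for the parent and carries the reverse of $\lambda$. In all other cases $P_r(\epsilon)=\emptyset$.

\begin{defi}
Let $D$ be a set of directions with source $\ell_\epsilon$, and let $D_r$ consist of those with index $r$. The set $D$ is \emph{adequate} for $\epsilon$ if for every $r$ there is $t_r\in T_r(D_r+P_r(\epsilon))$ that fits $\ell_\epsilon$, and has $\uparrow$ in its support if $P_r(\epsilon)\neq\emptyset$. It is \emph{tight} if the $t_r$ can moreover be chosen with $\supp(t_r)=D_r+P_r(\epsilon)$ for all paired $r$.
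\end{defi}

By \eqref{eq:fit} and the properties of supports, adding directions preserves adequacy. For the same reasons, an adequate set becomes tight when we delete, for each paired $r$, the directions of $D_r$ outside $\supp(t_r)$.

Consider a path of labels joined by links. A \emph{thread} selects one register at each label in some interval of the path, all of the same kind $1$ or $2$. The links compare consecutive registers of the thread. The thread is \emph{descending} if it never increases, \emph{ascending} if it never decreases, and \emph{monotone} in either case. It is \emph{bad} if it has infinitely many strict steps and is either descending, or ascending and of kind $1$.

A nondeterministic B\"uchi automaton with $O(|I|)$ states, reading links, can guess a bad thread. By determinisation \cite{Pit} and complementation, there is a deterministic parity automaton with $2^{\poly(n)}$ states and $\poly(n)$ priorities that accepts exactly the paths without a bad thread. Let $q_0$ be its initial state and $\delta$ its transition function.

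\begin{defi}
In the \emph{tableau game over $L$}, the set $\Pos$ of positions of $\exists$ consists of all pairs $(\epsilon,q)$ of an entry and an automaton state. At $(\epsilon,q)$, she chooses a set $D$ adequate for $\epsilon$. Then $\forall$ chooses $d=(r,\lambda)\in D$, and play continues at $(d,\delta(q,\lambda))$. A player who cannot move loses, and $\exists$ wins an infinite play if the automaton accepts. A label $\ell\in L$ \emph{wins over $L$} if $\exists$ has a winning strategy from $(\ell,q_0)$.
\end{defi}

This is a finite parity game, so $\exists$ has one positional strategy that wins from all her winning positions \cite{EJ}. We may assume that its moves are tight, as this only removes options of $\forall$. Along a play that follows this strategy from a winning position $(\ell,q_0)$,
\begin{equation}\label{eq:pump}
\text{a monotone thread of kind $1$ has at most $|\Pos|\cdot|I|$ strict steps.}
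\end{equation}
Otherwise two strict steps start at the same position and register, and $\forall$ produces a bad thread by repeating the segment between them. Note also that a label that wins over $L$ wins over every coherent superset of $L$.

\begin{prop}\label{prop:sound}
If $L$ is the label set of a quasi-model, then every $\ell\in L$ wins over $L$.
\end{prop}

\begin{proof}
At an entry $\epsilon$, player $\exists$ maintains a state $x$ with $[a_x]=\ell_\epsilon$. If $\epsilon=(r,\lambda)$, she also remembers the previous state $x'$, and ensures that $\lambda=[a_{x'},a_x]$ and, for paired $r$, that $x\in\supp(\gamma_r(x'))$.

For each index $u$, let $D_u=\{(u,[a_x,a_y])\mid y\in X\}$. Define $f_u:X\to D_u+P_u(\epsilon)$ by $f_u(y)=(u,[a_x,a_y])$, except that $f_u(x')={\uparrow}$ if $P_u(\epsilon)\neq\emptyset$. This map preserves links, so $t_u=T_uf_u(\gamma_u(x))$ fits. If $P_u(\epsilon)\neq\emptyset$, then \eqref{eq:converse} gives $x'\in\supp(\gamma_u(x))$, so ${\uparrow}\in\supp(t_u)$. Player $\exists$ plays the tight set obtained from these witnesses. Each of its directions has the form $(u,[a_x,a_y])$, with $y\in\supp(\gamma_u(x))$ if $u$ is paired, and she continues with such a $y$.

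Thus she can always move, and the links of a play are those of a sequence of records of the quasi-model. There is no bad thread, because ordinals are well-founded and the values of kind $1$ are bounded.
\end{proof}

For the converse we must recover register values from their order alone.

\begin{prop}\label{prop:realise}
If $\ell$ wins over $L$, then $\ell$ occurs in a countable quasi-model with labels in $L$.
\end{prop}

\begin{proof}
Fix a tight positional winning strategy, with witnesses $t_r$ for its moves. The finite plays from $(\ell,q_0)$ that follow it and end in $\Pos$ form a tree. Its branching is bounded by some $b\geq1$, its nodes carry labels, and its edges carry links. At a node $y$, map each direction of the chosen move to the corresponding child and $\uparrow$ to the parent. Let $\gamma_r(y)$ be the image of $t_r$ under this map. For paired $r$, tightness gives $z\in\supp(\gamma_r(y))$ iff $z$ is a child of $y$ with index $r$, or $y$ is a child of $z$ with index $r^-$. This implies \eqref{eq:converse}. By \eqref{eq:fit}, it remains to find records that have the given labels and links, with bounded values of kind $1$. The values of kind $0$ are given by the labels.

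Fix $\kappa\in\{1,2\}$. A \emph{point} is a node together with a register of kind $\kappa$. Two points are \emph{close} if their nodes are equal or adjacent, in which case a label or link compares them. Since $\mathbb{Q}$ is dense and has no endpoints, we can work down from the root and choose rationals $\theta(v)$ that reproduce all these comparisons. Write $v\succeq w$ if there is a sequence of successively close points from $v$ to $w$ along which $\theta$ does not increase. Write $v\succ w$ if in addition $\theta(v)>\theta(w)$.

\emph{Chains yield threads.} If $v\succeq w$ and $y$ lies on the tree path between their nodes, then $v\succeq z\succeq w$ for some point $z$ at $y$, because the witnessing sequence must visit $y$. Suppose that one of the two nodes is a proper ancestor of the other. Applying this observation repeatedly gives a thread between $v$ and $w$. It is descending if $v$ is nearer to the root and ascending otherwise, and it has a strict step if $v\succ w$.

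Now fix a branch $\beta$, and let $\dep(v)$ be the depth of the last node of $\beta$ on the path from the root to the node of $v$. Suppose that $w_0\succ w_1\succ\cdots$ and that $\dep(w_j)$ is strictly monotone in $j$. The tree path between $w_j$ and $w_{j+1}$ meets $\beta$ at depth $\dep(w_j)$. So there is a point $z_j$ at that node with $w_j\succeq z_j\succeq w_{j+1}$, and then $z_0\succ z_2\succ z_4\succ\cdots$. Joining the threads between these points, we see that a chain of $2l+2$ such points $w_j$ gives a monotone thread on $\beta$ with at least $l$ strict steps. An infinite chain with increasing $\dep$ gives a bad descending thread.

\emph{There is no infinite chain $v_0\succ v_1\succ\cdots$.} The points of such a chain are distinct. By K\"onig's lemma, there is an infinite branch $\beta$ such that the subtree at each of its nodes contains infinitely many of them. Some infinite subsequence then has strictly increasing $\dep$. So $\beta$ carries a bad thread, although it follows a winning strategy.

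\emph{For $\kappa=1$, the lengths of chains are bounded.} Given a finite chain, choose $\beta$ by always passing to a child whose subtree contains the most points of the chain. Let $M_j$ be the number of its points in the subtree at depth $j$ of $\beta$, or $0$ if $\beta$ has ended. Then $M_{j+1}\geq(M_j-|I|)/b$, and eventually $M_j=0$. Moreover, $M_{j+1}<M_j$ only if $\dep$ takes the value $j$ on the chain. Thus the number of values of $\dep$ tends to infinity with the length $M_0$ of the chain. Keep one point for each value. By the Erd\H{o}s--Szekeres theorem, a sufficiently long chain has a subchain of any prescribed length on which $\dep$ is strictly monotone. Chains of unbounded length would therefore contradict \eqref{eq:pump}.

We can now define $\rho(v)=\sup\{\rho(w)+1\mid v\succ w\}$. For $\kappa=1$ these values have a finite bound. Let $v$ and $w$ be close. If $\theta(v)>\theta(w)$, then $\rho(v)>\rho(w)$. If $\theta(v)=\theta(w)$, then the same points lie $\succ$-below both, so $\rho(v)=\rho(w)$. Finally, $\theta$ attains its minimum at all points with register $(*,\kappa)$, so these receive the value $0$. Hence $\rho$ provides the required records.
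\end{proof}

\begin{prop}\label{prop:complete}
Let $L_0\subseteq L$ consist of labels that win over $L$, one of which contains $A$. Suppose that every $L'$ with $L_0\subseteq L'\subseteq L$ is feasible. If the signature is convex, or if all labels in $L$ have sort $2$, then $A$ is satisfiable.
\end{prop}

\begin{proof}
Take the disjoint union of the finitely many quasi-models that Proposition~\ref{prop:realise} provides for the members of $L_0$. Its label set is feasible. A label of sort $0$ determines its record. A label of sort $1$ belongs to finitely many of the records that occur, since their values of kind $1$ are bounded and those of kind $2$ vanish. So Lemma~\ref{lem:merge} applies to $c_K$ for large $K$.
\end{proof}

Propositions~\ref{prop:feasible}, \ref{prop:sound} and \ref{prop:complete}, the last with $L_0=L$, combine into a characterisation of satisfiability.

\begin{thm}\label{thm:summary}
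Over a convex signature, $A$ is satisfiable iff there is a feasible set $L$ of labels of height $2^{O(n^2)}$, all of which win over $L$ and one of which contains $A$.
\end{thm}

In the absence of converse, the game also bounds the size of finite models.

\begin{cor}\label{cor:small}
Over a signature without pairs, if $A$ has a finite model, then it has one with at most $2^{\poly(n)}$ states.
\end{cor}

\begin{proof}
Take $L$, $c$ and $e$ from Proposition~\ref{prop:feasible}, without labels of sort $2$. All labels win over $L$. Fix a positional winning strategy, and let $Y\subseteq\Pos$ consist of the positions it can reach from the $(\ell,q_0)$, $\ell\in L$. Make $Y$ a frame by sending each direction to the position it leads to and taking the images of the witnesses $t_r$.

Values of kind $2$ are $0$. For kind $1$, consider sequences of pairs of a position and a register in which each step stays at the position or follows a direction offered by the strategy, and does not increase according to the label or link. Steps within a position can be absorbed into the next step along a link, so \eqref{eq:pump} bounds the number of strict steps. Give each pair, as its value, the greatest number of strict steps in a sequence starting there.

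The resulting records have the given labels. Along a direction, a comparison ``source $\geq$ target'' or ``source $>$ target'' asserted by its link holds for the new values. Hence the new link serves everything that the old one served. By naturality and monotonicity, $Y$ is a quasi-model with label set $L$. It has at most $|\Pos|\leq2^{\poly(n)}$ records. Apply Lemma~\ref{lem:merge} to $c_K$ with $K=|\Pos|$.
\end{proof}

\section{Complexity}

Player $\exists$ may have doubly exponentially many moves at a position. As in \cite{HS}, the game can be solved without listing them.

\begin{lem}\label{lem:solve}
Over a tractable signature, given a coherent set $L$ of height $2^{\poly(n)}$, the labels that win over $L$ can be computed in time $2^{\poly(n)}$.
\end{lem}

\begin{proof}
Adequacy of a given set $D$ amounts to one one-step problem for each $r$. Let $\Gamma$ consist of the modal formulas in $\ell_\epsilon$ with operator in $\Lambda_r$, treating their arguments as distinct variables. Add $\Diamond p_\uparrow$ if $P_r(\epsilon)\neq\emptyset$. Map each element of $D_r+P_r(\epsilon)$ to the set of these arguments that its link serves, adding $p_\uparrow$ for $\uparrow$, and let $\Theta$ be the image. A surjection has a section, so $T_r$ preserves it. By naturality, a suitable $t_r$ therefore exists iff $(\Gamma,\Theta)$ is solvable.

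For $Y\subseteq\Pos$, let $\Pre(Y)$ be the set of positions from which $\exists$ can force the next position into $Y$. Since adequacy is preserved by adding directions, $(\epsilon,q)\in\Pre(Y)$ iff the set of \emph{all} directions $d=(r,\lambda)$ with source $\ell_\epsilon$ and $(d,\delta(q,\lambda))\in Y$ is adequate. Thus $\Pre$ is computable in time $2^{\poly(n)}$.

Let $\Pos_j$ be the set of positions whose automaton state has priority $j$, for $0\leq j\leq k$, where a run accepts if its greatest recurring priority is even. By the fixpoint description of parity games \cite{EJ}, the winning region of $\exists$ is
\[
\eta_kY_k.\ \cdots\ \mu Y_1.\,\nu Y_0.\ \bigcup_{j\leq k}\bigl(\Pos_j\cap\Pre(Y_j)\bigr),
\]
with $\eta_j=\nu$ for even $j$ and $\eta_j=\mu$ for odd $j$. Iteration evaluates the body at most $(|\Pos|+1)^{k+1}=2^{\poly(n)}$ times.
\end{proof}

\begin{thm}\label{thm:main}
Fix a tractable signature.
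\begin{enumerate}
\item Satisfiability of formulas with no quantifiers other than $\Ex_1$ and $\All_1$ is in \EXP.
\item If the signature is convex, then satisfiability and finite satisfiability are in \EXP{} for formulas whose quantifiers are thresholds $\Ex_k$ and $\All_k$, $1\leq k\leq\infty$, with finite $k$ written in unary.
\item If the signature is convex, then satisfiability and finite satisfiability of arbitrary formulas are in \NEXP.
\end{enumerate}
The bounds also hold when the signature is part of the input, provided that its components are copies of members of a fixed finite list.
\end{thm}

\begin{proof}
Finite satisfiability reduces to satisfiability by conjoining $\All_\infty\bot$. The last sentence of the theorem needs no separate argument, since $n\geq|R|$ in all our estimates.

For (3), guess a set $L$ as in Theorem~\ref{thm:summary}. It has exponential size. Check that it is coherent and that some label contains $A$, and use Lemma~\ref{lem:solve} to check that all labels win. It remains to verify feasibility. Whether a side of an inequality is infinite does not depend on $c$, $e$ or $K$, and inequalities with an infinite side can be evaluated at once. The others form an integer system $Mv\geq w$ in the counts of labels of sorts $0$ and $1$. It holds for all $v=c+Ke$ iff $Mc\geq w$ and $Me\geq0$. So feasibility is an integer program of exponential size, and integer programming is in NP.

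For (2), call a label an \emph{exception} to a formula $\All_kC$ in its header if it does not serve $C$. Call a consistent label \emph{proper} if its sort is determined as follows: it is $0$ if the label is an exception to some $\All_kC$ with finite $k$; otherwise it is $1$ if the label is an exception to some $\All_\infty C$; and otherwise it is $2$.

Working with height $2(n+1)n^2$, enumerate all headers and all multisets $Z$ of at most $n$ proper labels of sort $0$ with that header. There are $2^{\poly(n)}$ choices. For each, let $L$ consist of the members of $Z$ and all proper labels of sorts $1$ and $2$ with that header. Compute the set $L_0$ of labels that win over $L$. Let $w(\ell)$ be the multiplicity of $\ell$ in $Z$ on sort $0$, be $n$ on sort $1$, and be $\infty$ on sort $2$. Accept if, for some choice,
\begin{itemize}
\item $L_0$ contains all members of $Z$ and a label containing $A$, and
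\item the restriction of $w$ to $L_0$ is a solution.
\end{itemize}
This takes time $2^{\poly(n)}$.

Suppose that the algorithm accepts, and let $L_0\subseteq L'\subseteq L$. Take $c=w$ on sorts $0$ and $1$, and $c=1$ on sort $2$. Let $e$ be $1$ on sort $1$ and $0$ elsewhere. Passing from $w$ on $L_0$ to $c_K$ on $L'$ only increases counts of sorts $1$ and $2$. This preserves each $\Ex_k$. It preserves $\All_k$ for finite $k$, whose exceptions have sort $0$. It also preserves $\All_\infty$, whose exceptions have sort at most $1$. So $L'$ is feasible, and $A$ is satisfiable by Proposition~\ref{prop:complete}.

Conversely, take a model of $A$ with a ranking from Lemma~\ref{lem:ranking}. Assign sorts to states by applying the rule for proper labels to their profiles. By (R6) and the unary coding, at most $n$ states have sort $0$ and finitely many have sort $1$. Lemma~\ref{lem:digits} gives a quasi-model with proper labels. Choose its header, and let $Z$ be the multiset of the labels of its states of sort $0$. By Proposition~\ref{prop:sound}, all its labels lie in $L_0$. The restriction of $w$ to $L_0$ satisfies each $\All_k$ in the header: for finite $k$ it counts the exceptions exactly as the model does, and for $k=\infty$ their total is finite. Consider $\Ex_kC$ in the header and the states whose labels serve $C$. If one of them has sort $2$, the total under $w$ is infinite. Otherwise there are finitely many of them, so $k$ is finite and $k\leq n$. Then either one of them has sort $1$ and contributes $n$, or all are counted in $Z$. Hence the algorithm accepts.

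For (1), run the same algorithm with $Z=\emptyset$ only. No model is missed, since by (R6) no state is an exception to a formula $\All_1C$. All labels in $L$ now have sort $2$, so Proposition~\ref{prop:complete} does not require convexity.
\end{proof}

\begin{rem}\label{rem:sharp}
The bounds are attained for one unpaired Kripke component. \EXP-hardness is inherited from propositional dynamic logic \cite{FL}. With binary cardinality bounds, \NEXP-hardness holds without fixpoints \cite{Tob,BE}. One gives each state a tile and two $j$-bit coordinates, and demands successors with the neighbouring coordinates and matching tiles. The bound $\All_{4^j+1}\bot$ then makes every pair of coordinates occur exactly once, so the model describes a tiling of the torus of side $2^j$.

Convexity cannot be omitted from (2) or (3). The functor of subsets with at most one element, with $\Box$ and $\Diamond$, is tractable and has supports. Using it alongside Kripke components, threshold formulas express the $\mu$-calculus with converse, nominals and functional relations, whose satisfiability problem is undecidable \cite{BP}.
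\end{rem}

\begin{exa}
For one unpaired component and formulas without quantifiers, part (1) is the \EXP{} bound of \cite{HS}, which includes that of \cite{CKP}. For paired Kripke components, part (2) includes the results of \cite{Var,SV} and the decidability of finite satisfiability from \cite{Boj}.

By Example~\ref{ex:components}, all three parts apply to the coalitional $\mu$-calculus and to the probabilistic $\mu$-calculus with linear inequalities, each extended with past modalities. They also apply to the graded, Presburger and polynomial calculi of \cite{HS} without converse, and part (1) applies to these calculi with converse.

In a pair of multigraph components, an edge may have different multiplicities in its two directions. For the formulas of part (1), this gives the same satisfiability problem as counting successors and predecessors in Kripke frames. Indeed, unravel a multigraph frame into one tree for each state. Give a node over $x$ exactly $\gamma_r(x)(y)$ children over $y$ with index $r$, but one fewer if its parent is already an $r$-neighbour over $y$. Condition \eqref{eq:converse} makes this possible. The projection is a surjective morphism for all components and so preserves these formulas. Part (1) thus extends the bound of \cite{BLMV} for the graded $\mu$-calculus with converse to monotone linear and polynomial inequalities.
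\end{exa}

\section{Conclusions}

Tractability of one-step satisfiability, known to suffice for the forward coalgebraic $\mu$-calculus, also yields an \EXP{} bound when components with supports are given converses. If these components are convex, the bound covers unary thresholds and finiteness conditions, and it becomes \NEXP{} for linear cardinality constraints in binary. Applying the theorem to a new logic requires checking only these properties of its functors and modalities.

We have measured formulas by length and have not optimised the exponents, so we do not recover the finer estimates of \cite{HS} in terms of closure size and alternation depth. Our results leave open finite satisfiability for general non-convex signatures. They also leave open whether counting can be combined with converse for distributions with polynomial inequalities, where the mixtures used here need not preserve the modal operators.

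\end{document}
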